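# The Limits of Graph-Based Row Selection in the Kaczmarz Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selectable set methods use the non-orthogonality graph of a consistent linear system to avoid useless Kaczmarz projections. We ask how few projections suffice, in the worst case, for any row schedule that knows only this graph. Suppose that the $m$ rows have unit norm, the graph has no isolated vertex, and $\sigma_{\min}^2\ge\lambda$ with $0<\lambda<1$. Let $\omega_i$ be the size of the largest clique containing row $i$. We prove that reducing the mean squared error by a factor $\varepsilon$ takes at least $\frac{1-\lambda}{2\lambda}\log\frac1\varepsilon\sum_i(1-1/\omega_i)$ projections in expectation. On chordal and bipartite graphs, a colored selectable set method matches this bound up to a factor that tends to $1$ as $\lambda,\varepsilon\to0$, uniformly in $m$.

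For general graphs we introduce a method in which each row rests after use, and we bound its cost by the Lovász numbers of the neighborhoods. For a fixed graph with perfect neighborhoods, and in the same limit, it obtains at least a third of the largest possible saving over Randomized Kaczmarz. This fraction tends to $1$ as $\min_i\omega_i$ grows. Finally, even a rule that sees the whole system needs $m\log(1/\varepsilon)/(8\lambda)$ projections to leading order in the worst case. Large stars show that the constant $8$ is sharp.

***Keywords—*** Kaczmarz method, Selectable set, Non-orthogonality graph, Lower bound, Lovász number

## 1 Introduction

The Kaczmarz method [1] solves a consistent system $\mathbf A\mathbf x=\mathbf b$ by enforcing one equation at a time. Rescaling an equation does not change its solution set, so we take the rows $\mathbf a_1,\dots,\mathbf a_m$ of $\mathbf A$ to be unit vectors. The projection onto equation $i$ is then

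$$\mathbf x\leftarrow\mathbf x-(\mathbf a_i^T\mathbf x-b_i)\,\mathbf a_i. \tag{1}$$

Randomized Kaczmarz (RK) draws $i$ uniformly. If $\sigma_{\min}^2(\mathbf A)\ge\lambda$, each step multiplies the mean squared error by at most $1-\lambda/m$ [2].

Update (1) leaves equation $j$ undisturbed when $\mathbf a_j\perp\mathbf a_i$. This structure is recorded by the *non-orthogonality graph* $H$, in which two rows are adjacent when their inner product is nonzero. The graph is often known from a stencil or a band structure before any entry is read. In this paper we study how much a row schedule can gain from knowing it.

### 1.1 Related Work

Nutini et al. [3] used $H$ to maintain a *selectable set* $\mathcal S_k$ containing every unsolved equation, and sampled from that set. Yaniv et al. [4] call this method Gramian Selectable Set Randomized Kaczmarz (GSSRK). They also study a non-repetitive variant (NSSRK), which excludes only the previous row. For uniform sampling they prove the contraction factor $1-\lambda/|\mathcal S_k|$. They show that $|\mathcal S_k|\ge m-\alpha(H)$, where $\alpha$ is the independence number, and suggest this quantity as a guide to the available speedup. Their lower bound concerns the size of $\mathcal S_k$. It does not bound the error of any method from below.

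Several factor-two effects are already known. Lu and Xiao [5] improved the contraction factor of randomized coordinate descent to one of the form $1-2\lambda/(m(1+\lambda))$. The potential in our Theorem 3.2 is theirs, written in Kaczmarz variables. For bipartite graphs, the leading constant of our upper bound is also attained by the classical red–black ordering [6]. Roberts and Sahu [7] and Kwon [8] compare random scans with sweeps that use each component once, and Kwon shows that such a sweep gains at most a factor of two in spectral gap. Yu and Diakonikolas [9] characterize the error of a cyclic order on a given matrix. Our lower bounds allow arbitrary schedules, including ones that use some rows far more often than others.

We borrow several other ideas. Sampling a color class is a case of randomized block Kaczmarz [10]. The colorings of Lemma 4.4 are the locally perfect colorings of Preissmann [11]. Resting rows spreads out repeated visits, as does sampling without replacement [12]. Our analysis of resting adapts the degree truncation used for exclusion processes [13] and the perturbed test function method [14].

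### 1.2 Contribution

We write the least worst-case cost of a graph-based schedule, to leading order, as $\mu(H)\log(1/\varepsilon)/(2\lambda)$; see Definition 2.1. On this scale RK has constant $m$. Let $\omega_i$ be the size of the largest clique containing $i$, and let $\vartheta_i\ge\omega_i$ be its Lovász relaxation. For every graph without isolated vertices we prove

$$\sum_{i=1}^m\Big(1-\frac1{\omega_i}\Big)\ \le\ \mu(H)\ \le\ \sum_{i=1}^m\Big(1-\frac1{(1+\sqrt{\vartheta_i})^2}\Big). \tag{2}$$

The left inequality is an equality for all chordal and all bipartite graphs. This settles the paths, stars, even cycles and banded Gramians considered in [4]. It shows that NSSRK has the optimal constant on complete graphs, while uniform GSSRK can miss the optimum by a factor approaching two.

The quantity $m-\alpha(H)$ can be wrong in either direction. A star has $m-\alpha=1$ but $\mu=m/2$. Some triangle-free graphs have $m-\alpha=(1-o(1))m$, yet all of them have $\mu<0.83m$.

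We also treat rules that may inspect the matrix and the residual. Their constant is at least $m/4$ on every graph without isolated vertices, and this is asymptotically attained on stars.

### 1.3 Organization

Section 2 defines the problem and two methods. Section 3 proves their convergence guarantees. Section 4 proves the lower bounds and applies them to structured graphs. Section 5 states what remains open.

### 1.4 Notation and Assumption

Throughout, $H$ is a graph on $[m]=\{1,\dots,m\}$ without isolated vertices. An isolated row could be solved once and discarded. We write $N(i)$ for the neighbors of $i$ and $N[i]=N(i)\cup\{i\}$. We fix $\lambda,\varepsilon\in(0,1)$ and set $L=1+\log(1/\varepsilon)$.

The class $\mathcal A(H,\lambda)$ consists of the real matrices with $m$ unit rows, non-orthogonality graph exactly $H$, and $\sigma_{\min}^2\ge\lambda$. Here $\sigma_{\min}$ is the smallest nonzero singular value, and the number of columns is arbitrary. The Gramian is $\mathbf G=\mathbf A\mathbf A^T$.

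The initial iterate lies in $\operatorname{row}(\mathbf A)$, and $\mathbf x^\star$ is the least-norm solution. The error $\mathbf e=\mathbf x-\mathbf x^\star$ stays in $\operatorname{row}(\mathbf A)$, and (1) multiplies it by $\mathbf I-\mathbf Q_i$, where $\mathbf Q_i=\mathbf a_i\mathbf a_i^T$. Operators on errors are restricted to $\operatorname{row}(\mathbf A)$. In particular,

$$\mathbf M=\mathbf A^T\mathbf A=\sum_i\mathbf Q_i\succeq\lambda\mathbf I .$$

We define

$$\vartheta_i=1+\max\sum_{j\in N(i)}\langle\mathbf d,\mathbf v_j\rangle^2 .$$

The maximum is over unit vectors $\mathbf d,\mathbf v_j$ such that $\mathbf v_j\perp\mathbf v_l$ for distinct nonadjacent $j,l\in N(i)$. By [15, Theorem 5], $\vartheta_i-1$ is the Lovász number of the complement of $H[N(i)]$, so it can be computed by semidefinite programming. We need only

$$\sum_{j\ne i}G_{ij}^2\le\vartheta_i-1,\qquad 2\le\omega_i\le\vartheta_i\le1+\chi(H[N(i)])\le m, \tag{3}$$

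where $\chi$ is the chromatic number. The first inequality uses $\mathbf d=\mathbf a_i$ and $\mathbf v_j=\mathbf a_j$. The bound $\omega_i\le\vartheta_i$ uses $\mathbf v_j=\mathbf d$ on a clique and new orthogonal directions elsewhere. The chromatic bound is Bessel's inequality on each color class.

## 2 Graph-based methods

**Definition 2.1.** A *graph-based schedule* is a random finite sequence of row indices whose law depends only on $H$, $\lambda$ and $\varepsilon$. It is *accurate* if applying (1) along the sequence gives

$$\mathbb E\|\mathbf e^{\rm out}\|^2\le\varepsilon\|\mathbf e^0\|^2$$

for every $\mathbf A\in\mathcal A(H,\lambda)$ and every $\mathbf e^0\in\operatorname{row}(\mathbf A)$. Let $K(H,\lambda,\varepsilon)$ be the infimum of the expected lengths of accurate schedules, and put

$$\mu(H)=\limsup_{\lambda\to0}\ \limsup_{\varepsilon\to0}\ \frac{2\lambda\,K(H,\lambda,\varepsilon)}{\log(1/\varepsilon)}.$$

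The definition covers cyclic orders and random reshuffling. It also covers RK, NSSRK and GSSRK with any probabilities chosen from $H$. Only projections are counted. A round that selects no row does not access the system.

### 2.1 Colored selectable set

Fix a proper coloring of $H$ with $\kappa$ colors. Let $c_i$ be the number of colors that occur on $N[i]$.

**Algorithm 1** (Colored Selectable Set Randomized Kaczmarz)

1. Set $\mathcal S=[m]$.
2. In each of $T$ rounds, draw a color uniformly at random.
3. For each $i\in\mathcal S$ of that color, apply (1) and set $\mathcal S\leftarrow(\mathcal S\cup N(i))\setminus\{i\}$.

Every equation outside $\mathcal S$ is solved, because no neighbor has been used since its own last projection. When all colors are distinct, the executed projections are those of uniform GSSRK, stopped at a random time. On a complete graph they are those of NSSRK.

### 2.2 Resting rows

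Colorings help only when $H$ has large independent sets. Our second method does not need them. It withholds a row for a random time after each use, whether or not its equation is still solved. Set

$$q_i=\frac1{1+\sqrt{\vartheta_i}},\qquad g_i=1+\frac1{q_i},\qquad p_i=g_iq_i(1-q_i)=1-q_i^2,\qquad\Lambda=\sum_ig_i .$$

**Algorithm 2** (Resting Randomized Kaczmarz)

1. Independently declare each row $i$ *resting* with probability $q_i$, and *awake* otherwise.
2. In each of $T$ rounds, pick $i$ with probability $g_i/\Lambda$ and redraw its status from the same law.
3. If the status changes from awake to resting, apply (1) to row $i$.

## 3 Convergence analysis

Let $\mathbf e^t$ be the error after $t$ rounds and let $u_t=\mathbb E\|\mathbf e^t\|^2$. This sequence is nonincreasing. For both methods we bound its tail sums and then apply the following lemma.

**Lemma 3.1.** *If $\tau\ge1$ and $\sum_{s\ge t}u_s\le\tau u_t$ for all $t$, then $u_t\le\exp(1-t/\tau)u_0$. In particular, $u_T\le\varepsilon u_0$ for $T=\lceil\tau L\rceil$.*

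*Proof.* The sums $\Sigma_t=\sum_{s\ge t}u_s$ satisfy $\Sigma_{t+1}=\Sigma_t-u_t\le(1-1/\tau)\Sigma_t$. Hence $\Sigma_t\le\tau\exp(-t/\tau)u_0$. Put $j=\lceil\tau\rceil-1$. For $t\ge j$, monotonicity gives

$$\tau u_t\le(j+1)u_t\le\Sigma_{t-j}\le\tau\exp(1-t/\tau)u_0 .$$

For $t<j$ the claim follows from $u_t\le u_0$. ∎

### 3.1 The colored method

**Theorem 3.2.** *For every proper coloring, Algorithm 1 with $T=\lceil\kappa(1+\lambda)L/(2\lambda)\rceil$ is accurate. Its expected number of projections is at most*

$$m+\frac{1+\lambda}{2\lambda}\,L\sum_{i=1}^m\Big(1-\frac1{c_i}\Big).$$

*Proof.* Let $\boldsymbol\Pi$ be the sum of the $\mathbf Q_i$ over the drawn color class. The rows of this class are orthonormal, so $\boldsymbol\Pi$ is an orthogonal projector. Skipped rows are already solved, so the round maps $\mathbf e$ to $\mathbf e'=\mathbf e-\boldsymbol\Pi\mathbf e$.

We have $\mathbb E\boldsymbol\Pi=\mathbf M/\kappa$. Also $\boldsymbol\Pi\preceq\mathbf M$, which gives $\|\boldsymbol\Pi\mathbf M^{-1/2}\|\le1$ and hence $\boldsymbol\Pi\mathbf M^{-1}\boldsymbol\Pi\preceq\boldsymbol\Pi$. For $V(\mathbf e)=\mathbf e^T\mathbf M^{-1}\mathbf e+\|\mathbf e\|^2$, conditioning on the past gives

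$$\mathbb E\,V(\mathbf e')=V(\mathbf e)-\frac2\kappa\|\mathbf e\|^2+\mathbb E\,\mathbf e^T(\boldsymbol\Pi\mathbf M^{-1}\boldsymbol\Pi-\boldsymbol\Pi)\mathbf e\le V(\mathbf e)-\frac2\kappa\|\mathbf e\|^2 .$$

Sum over all rounds from $t$ onward and use $0\le V(\mathbf e)\le(1+1/\lambda)\|\mathbf e\|^2$. Lemma 3.1 then applies with $\tau=\kappa(1+\lambda)/(2\lambda)$.

To count projections on row $i$, call a round *relevant* if it draws one of the $c_i$ colors on $N[i]$. The first relevant round contributes at most $1/c_i$ in expectation. A later round uses row $i$ only if it draws the color of $i$ and the preceding relevant round did not. For any given round, this has probability at most $(1-1/c_i)/\kappa$. The expected count for row $i$ is therefore at most

$$\frac1{c_i}+\frac{\tau L+1}{\kappa}\Big(1-\frac1{c_i}\Big)\le1+\frac{1+\lambda}{2\lambda}L\Big(1-\frac1{c_i}\Big).$$

Summing over $i$ completes the proof. ∎

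### 3.2 The resting method

**Theorem 3.3.** *There is a constant $C_m$, depending only on $m$, such that Algorithm 2 is accurate for a suitable $T=T(H,\lambda,\varepsilon)$ and its expected number of projections is at most*

$$\frac{1+C_m\sqrt\lambda}{2\lambda}\,L\sum_{i=1}^m\Big(1-\frac1{(1+\sqrt{\vartheta_i})^2}\Big).$$

The error is correlated with the statuses, so we track its products with functions of the statuses. Their evolution is described by one block matrix. For $U\subseteq[m]$ put $g_U=\sum_{i\in U}g_i$. On families $\mathbf Y=(\mathbf Y_U)_{U\subseteq[m]}$ of vectors in $\operatorname{row}(\mathbf A)$, define

$$(\mathbf B\mathbf Y)_U=g_U\mathbf Y_U+\sum_{i=1}^mp_i\mathbf Q_i\big(\mathbf Y_{U\setminus\{i\}}-\mathbf Y_{U\cup\{i\}}\big). \tag{4}$$

The subscript $0$ will refer to the empty set, and $+$ to the nonempty sets. The next lemma says that row $i$ acts with weight at least $1$, although it is used with weight only $p_i<1$.

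**Lemma 3.4.** *The block $\mathbf B_{++}$ is invertible, with $\|\mathbf B_{++}^{-1}\|\le1/2$. The Schur complement $\mathbf R=\mathbf B_{00}-\mathbf B_{0+}\mathbf B_{++}^{-1}\mathbf B_{+0}$ is symmetric, and $\mathbf R\succeq\mathbf M$.*

*Proof.* For $i\notin U$, the blocks of $\mathbf B$ in positions $(U,U\cup\{i\})$ and $(U\cup\{i\},U)$ are $-p_i\mathbf Q_i$ and $p_i\mathbf Q_i$. All other off-diagonal blocks vanish. The symmetric part of $\mathbf B$ is therefore block diagonal, with blocks

$$\mathbf D_U=g_U\mathbf I+\sum_{i\notin U}p_i\mathbf Q_i-\sum_{i\in U}p_i\mathbf Q_i .$$

Since $g_i\ge3$ and $p_i\le1$, we have $\mathbf D_U\succeq2\mathbf I$ for $U\ne\emptyset$. This proves the first claim. If $\mathbf J$ multiplies component $U$ by $(-1)^{|U|}$, then $\mathbf B^T=\mathbf J\mathbf B\mathbf J$. Taking Schur complements gives $\mathbf R^T=\mathbf R$.

Fix $\mathbf y$, and set $\mathbf Y_\emptyset=\mathbf y$ and $\mathbf Y_+=-\mathbf B_{++}^{-1}\mathbf B_{+0}\mathbf y$. Then $(\mathbf B\mathbf Y)_U=0$ for $U\ne\emptyset$, and

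$$\mathbf y^T\mathbf R\mathbf y=\langle\mathbf Y,\mathbf B\mathbf Y\rangle=\sum_U\mathbf Y_U^T\mathbf D_U\mathbf Y_U .$$

Abbreviate $\mathbf Y_j=\mathbf Y_{\{j\}}$ and $\mathbf Y_{ij}=\mathbf Y_{\{i,j\}}$. Because the rows are unit vectors,

$$\mathbf Y_j^T\mathbf D_{\{j\}}\mathbf Y_j\ge(g_j-p_j)(\mathbf a_j^T\mathbf Y_j)^2+\sum_{i\ne j}p_i(\mathbf a_i^T\mathbf Y_j)^2,$$

$$\mathbf Y_{ij}^T\mathbf D_{\{i,j\}}\mathbf Y_{ij}\ge(g_j-p_i)(\mathbf a_i^T\mathbf Y_{ij})^2+(g_i-p_j)(\mathbf a_j^T\mathbf Y_{ij})^2 .$$

Discarding the nonnegative terms with $|U|\ge3$ gives

$$\mathbf y^T\mathbf R\mathbf y\ge\sum_j\big[p_j(\mathbf a_j^T\mathbf y)^2+W_j\big], \tag{5}$$

where

$$W_j=(g_j-p_j)(\mathbf a_j^T\mathbf Y_j)^2+\sum_{i\ne j}\big[p_i(\mathbf a_i^T\mathbf Y_j)^2+(g_j-p_i)(\mathbf a_i^T\mathbf Y_{ij})^2\big].$$

Now take the inner product of $(\mathbf B\mathbf Y)_{\{j\}}=0$ with $\mathbf a_j$:

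$$-p_j\,\mathbf a_j^T\mathbf y=(g_j-p_j)\,\mathbf a_j^T\mathbf Y_j+\sum_{i\ne j}p_iG_{ij}\big(\mathbf a_i^T\mathbf Y_j-\mathbf a_i^T\mathbf Y_{ij}\big).$$

Apply Cauchy–Schwarz with the weights in $W_j$. Using (3), $p_i\le1$ and $1/(g_j-1)=q_j$, we get

$$p_j^2(\mathbf a_j^T\mathbf y)^2\le W_j\Big[g_j-p_j+\sum_{i\ne j}G_{ij}^2\Big(p_i+\frac{p_i^2}{g_j-p_i}\Big)\Big]\le W_j\big[g_j-p_j+(\vartheta_j-1)(1+q_j)\big].$$

Since $\vartheta_j-1=q_j^{-2}-2q_j^{-1}$, the last bracket equals $q_j^{-2}-2+q_j^2=p_j^2/q_j^2$. Thus $W_j\ge q_j^2(\mathbf a_j^T\mathbf y)^2$. As $p_j+q_j^2=1$, inequality (5) yields $\mathbf y^T\mathbf R\mathbf y\ge\mathbf y^T\mathbf M\mathbf y$. ∎

*Proof of Theorem 3.3.* Below, $C$ denotes positive constants that depend only on $m$. By (3), the parameters $q_i$, $1-q_i$, $g_i$ and $\Lambda$ lie between $1/C$ and $C$.

*Step 1: the drift.* Let $\xi_i=1$ if row $i$ is resting and $\xi_i=-q_i/(1-q_i)$ if it is awake. Then $|\xi_i|\le1$, and a redrawn $\xi_i$ has mean zero. Put $\xi_U=\prod_{i\in U}\xi_i$ and $\mathbf Y_U=\xi_U\mathbf e$. For a function $F$ of the state $(\xi,\mathbf e)$, let $\mathcal LF$ be $\Lambda$ times its expected change in one round.

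We have $\mathcal L\xi_U=-g_U\xi_U$. A round projects on row $i$ with probability $p_i(1-\xi_i)/\Lambda$, and afterwards $\xi_i=1$. Hence

$$\mathcal L\mathbf Y_U=-g_U\xi_U\mathbf e-\sum_ip_i(1-\xi_i)\,\xi_{U\setminus\{i\}}\mathbf Q_i\mathbf e=-(\mathbf B\mathbf Y)_U .$$

It follows that the corrected error $\mathbf z=\mathbf e-\mathbf B_{0+}\mathbf B_{++}^{-1}\mathbf Y_+$ satisfies

$$\mathcal L\mathbf z=-\mathbf R\mathbf e. \tag{6}$$

*Step 2: the size of the correction.* Let $\mathbf X=\mathbf B_{++}^{-1}\mathbf Y_+$, and let $\mathbf X^0_U=\xi_U\mathbf e/g_U$ for $U\neq\emptyset$. By (4), each component of $\mathbf B_{++}\mathbf X^0-\mathbf Y_+$ is a combination of the vectors $\mathbf Q_i\mathbf e$ with bounded coefficients. Lemma 3.4 then gives $\|\mathbf X-\mathbf X^0\|\le C\|\mathbf A\mathbf e\|$. With $h_i=p_i\mathbf a_i^T\mathbf X_{\{i\}}$, we obtain

$$\mathbf z=\mathbf e+\mathbf A^T\mathbf h,\qquad\|\mathbf h\|\le C\|\mathbf A\mathbf e\|. \tag{7}$$

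One round changes $\mathbf e$ by $\mathbf A^T\mathbf w$ for some $\mathbf w$ with $\|\mathbf w\|\le\|\mathbf A\mathbf e\|$. The new residual thus has norm at most $C\|\mathbf A\mathbf e\|$. Applying (7) before and after the round shows that $\mathbf z$ changes by $\mathbf A^T\mathbf w'$ with $\|\mathbf w'\|\le C\|\mathbf A\mathbf e\|$.

*Step 3: the potential.* Let $V=\mathbf z^T\mathbf R^{-1}\mathbf z$. Since $\mathbf R\succeq\mathbf M$, we have $\mathbf A\mathbf R^{-1}\mathbf A^T\preceq\mathbf I$ and $\mathbf R^{-1}\preceq\lambda^{-1}\mathbf I$. Equation (6) and Step 2 give

$$\mathcal LV\le-2\,\mathbf z^T\mathbf e+C\|\mathbf A\mathbf e\|^2\le-2\|\mathbf e\|^2+C\|\mathbf A\mathbf e\|^2, \tag{8}$$

$$0\le V\le\big(\lambda^{-1/2}\|\mathbf e\|+\|\mathbf h\|\big)^2\le\frac{1+C\sqrt\lambda}{\lambda}\|\mathbf e\|^2. \tag{9}$$

*Step 4: summation.* From any state, with probability at least $1/C$, the next round sets row $i$ awake and the following round sets it resting. The squared error then falls by $(\mathbf a_i^T\mathbf e)^2$. These events are disjoint for different $i$, so $\mathbb E\|\mathbf A\mathbf e^s\|^2\le C(u_s-u_{s+2})$. Consequently $\sum_{s\ge t}\mathbb E\|\mathbf A\mathbf e^s\|^2\le Cu_t$.

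Summing (8) over $s\ge t$ and using (9) now gives

$$\sum_{s\ge t}u_s\le\tau u_t,\qquad\tau=\Lambda\,\frac{1+C\sqrt\lambda}{2\lambda}.$$

By Lemma 3.1, $T=\lceil\tau L\rceil$ rounds suffice. The statuses keep their initial product law, so each round makes a projection with probability $\sum_ip_i/\Lambda$. Absorbing the rounding of $T$ into $C_m$ proves the theorem. ∎

## 4 Lower bounds on the number of projections

An accurate schedule must alternate often between each row and each clique containing it. Fix a clique $\mathcal C$ of size $\omega\ge2$ and a vertex $i\in\mathcal C$. Given a sequence of rows, delete the entries outside $\mathcal C$. Replace $i$ by the letter $\mathsf u$ and every other remaining entry by $\mathsf v$, and put one extra $\mathsf v$ in front. Let $Z$ be the number of changes of letter in the resulting word.

**Lemma 4.1.** *Every accurate graph-based schedule satisfies*

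$$\mathbb EZ\ge\frac{1-\lambda}{\lambda}\Big(1-\frac1\omega\Big)\log\frac1\varepsilon .$$

*Proof.* Fix $\lambda'\in(\lambda,1)$ and put $\gamma=(1-\lambda')\big(1-\frac{\lambda'}{\omega-1}\big)$. In a plane $\mathcal V\subseteq\mathbb R^{m-\omega+2}$, choose unit vectors $\mathbf u,\mathbf v$ with $\langle\mathbf u,\mathbf v\rangle^2=\gamma$. Let $\mathbf a_i=\mathbf u$, and let $\mathbf a_j=\mathbf v$ for $j\in\mathcal C\setminus\{i\}$. Let the remaining rows be an orthonormal basis of $\mathcal V^\perp$.

On $\mathcal V$, the operator $\mathbf M$ has trace $\omega$ and determinant $(\omega-1)(1-\gamma)=\lambda'(\omega-\lambda')$. So this matrix $\mathbf A$ has full column rank and $\sigma_{\min}^2=\lambda'$.

Start from a unit error in $\mathcal V$ orthogonal to $\mathbf v$. The error then moves between the two lines of $\mathcal V$ orthogonal to $\mathbf u$ and to $\mathbf v$. Each change of line multiplies its squared norm by $\gamma$, so $\|\mathbf e^{\rm out}\|^2=\gamma^Z$.

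We next perturb $\mathbf A$ so that its graph is exactly $H$. For small $\eta>0$, replace the rows outside $\mathcal C$ by a nearby basis of $\mathcal V^\perp$ whose Gramian is $\mathbf I$ plus $\eta$ times the adjacency matrix of $H-\mathcal C$. For $j\in\mathcal C$, choose $\mathbf z_j\in\mathcal V^\perp$ whose inner product with the new row $l\notin\mathcal C$ is $1$ if $l\in N(j)$ and $0$ otherwise. Replace $\mathbf a_j$ by the normalization of $\mathbf a_j+\eta\mathbf z_j$.

For small $\eta$, the inner products within $\mathcal C$ remain nonzero. The new matrix $\mathbf A_\eta$ therefore has graph $H$, and $\mathbf A_\eta\to\mathbf A$ as $\eta\to0$. Because $\mathbf A$ has full column rank, so does $\mathbf A_\eta$, and $\sigma_{\min}^2(\mathbf A_\eta)\to\lambda'$. Thus $\mathbf A_\eta\in\mathcal A(H,\lambda)$ for small $\eta$.

Accuracy and dominated convergence give $\mathbb E\gamma^Z\le\varepsilon$. By Jensen's inequality, $\mathbb EZ\cdot\log(1/\gamma)\ge\log(1/\varepsilon)$. The bound $-\log(1-x)\le x/(1-x)$ gives

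$$\log\frac1\gamma\le\frac{\lambda'}{1-\lambda'}\cdot\frac{\omega}{\omega-1}.$$

Letting $\lambda'\downarrow\lambda$ completes the proof. ∎

**Theorem 4.2.** *For every graph $H$ without isolated vertices,*

$$K(H,\lambda,\varepsilon)\ge\frac{1-\lambda}{2\lambda}\log\frac1\varepsilon\ \sum_{i=1}^m\Big(1-\frac1{\omega_i}\Big).$$

*Proof.* Let $n_i$ be the number of occurrences of row $i$. Apply Lemma 4.1 to a largest clique containing $i$, and note that $Z\le2n_i$. The law of the schedule does not depend on the matrix, so these bounds hold for all $i$ at once. Their sum is the claim. ∎

Theorems 3.3 and 4.2 together prove (2). Lemma 4.1 also shows that our analysis of Algorithm 1 has the right constant for every coloring.

**Proposition 4.3.** *If Algorithm 1 with a fixed number $T$ of rounds is accurate, then its expected number of projections is at least $\frac{1-\lambda}{2\lambda}\log\frac1\varepsilon\sum_i(1-1/c_i)$.*

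*Proof.* Apply Lemma 4.1 to an edge. In each round, a change of letter requires one specified color. Thus $T/\kappa\ge\mathbb EZ\ge\frac{1-\lambda}{2\lambda}\log\frac1\varepsilon$.

The complement of $\mathcal S$ is always an independent set. Hence drawing the color of a neighbor of $i$ always leaves $i$ selectable. Row $i$ is therefore selectable unless the most recently drawn color of $N[i]$ was its own. Each round uses it with probability at least $(1-1/c_i)/\kappa$. ∎

With distinct colors and every round counted, Theorem 3.2 and this proof show that the constant of RK is exactly $m$. So $m-\mu(H)$ is the largest saving that knowledge of the graph can provide.

### 4.1 Structured graphs

The bounds of Theorems 3.2 and 4.2 meet when $c_i=\omega_i$ for every $i$. Such colorings were studied by Preissmann [11]. We include a proof of the cases we need.

**Lemma 4.4.** *If $H$ is bipartite or chordal, it has a proper coloring with $c_i=\omega_i$ for all $i$.*

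*Proof.* For a bipartite graph, use two colors.

A chordal graph has a vertex order in which the earlier neighbors of each vertex form a clique. In that order we assign a color $f(i)\in\mathbb N$ and a palette $\mathcal P_i\subset\mathbb N$ of size $\omega_i$. Among the vertices processed so far, we maintain three properties:

- the coloring is proper;
- $\mathcal P_i$ contains every color used on $N[i]$;
- the palettes of adjacent vertices are nested.

Let $\mathcal C$ be the set of earlier neighbors of the next vertex $i$. If $\mathcal C$ is empty, choose any color and any palette containing it. Otherwise the palettes on $\mathcal C$ form a chain. The smallest contains $f(\mathcal C)$, and it has at least $|\mathcal C|+1$ elements because $\mathcal C\cup\{i\}$ is a clique. Choose $f(i)$ in it outside $f(\mathcal C)$.

Place $f(\mathcal C\cup\{i\})$ at the bottom of the chain. Refine and extend the chain until it has a member of each size at least $|\mathcal C|+1$. Taking $\mathcal P_i$ to be the member of size $\omega_i$ preserves all three properties. At the end, $\omega_i\le c_i\le|\mathcal P_i|=\omega_i$. ∎

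**Corollary 4.5 (Chordal and bipartite Gramians).** *If $H$ is chordal or bipartite, then $\mu(H)=\sum_i(1-1/\omega_i)$ and*

$$\frac{1-\lambda}{2\lambda}\,\mu(H)\log\frac1\varepsilon\ \le\ K(H,\lambda,\varepsilon)\ \le\ m+\frac{1+\lambda}{2\lambda}\,\mu(H)\Big(1+\log\frac1\varepsilon\Big).$$

*Proof.* Combine Theorem 3.2, Theorem 4.2 and Lemma 4.4. ∎

Since $m\le2\mu(H)$, the ratio of these bounds tends to $1$ as $\lambda,\varepsilon\to0$, uniformly in the graph.

Table 1 lists examples. Banded graphs are chordal. The GSSRK column takes $c_i=|N[i]|$ in Theorem 3.2 and Proposition 4.3. The upper bound for odd cycles uses a third color on one vertex.

| Graph | $m-\alpha(H)$ | Constant of uniform GSSRK | Optimal constant $\mu(H)$ |
|---|---|---|---|
| path | $\lfloor m/2\rfloor$ | $(2m-1)/3$ | $m/2$ |
| star | $1$ | $(m+1)/2-1/m$ | $m/2$ |
| even cycle | $m/2$ | $2m/3$ | $m/2$ |
| odd cycle, $m\ge5$ | $(m+1)/2$ | $2m/3$ | in $[m/2,\,(m+1)/2]$ |
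| banded, bandwidth $\ell<m$ | $\lfloor \ell m/(\ell+1)\rfloor$ | $2\ell m/(2\ell+1)-O(1)$ | $\ell m/(\ell+1)$ |
| $\ell$-regular bipartite | $m/2$ | $\ell m/(\ell+1)$ | $m/2$ |
| complete | $m-1$ | $m-1$ | $m-1$ |

*Table 1: The selectable set bound of [4], and leading constants in units of $\log(1/\varepsilon)/(2\lambda)$ projections.*

The resting method locates the saving on graphs that need not have such a coloring.

**Corollary 4.6 (Perfect neighborhoods).** *Suppose every $H[N(i)]$ is perfect, and let $\omega_{\min}=\min_i\omega_i$. Then*

$$\big(1+\omega_{\min}^{-1/2}\big)^{-2}\sum_i\frac1{\omega_i}\ \le\ m-\mu(H)\ \le\ \sum_i\frac1{\omega_i}.$$

*The factor on the left exceeds $1/3$. In particular, every triangle-free $H$ has $m/2\le\mu(H)\le(2\sqrt2-2)m<0.83m$.*

*Proof.* The clique number and the chromatic number of a perfect graph agree, so (3) gives $\vartheta_i=\omega_i$. Substitute this in (2). In a triangle-free graph, $\omega_i=2$ for all $i$. ∎

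There are triangle-free graphs with $\alpha(H)=o(m)$ [16]. On these graphs the Gramian selectable set always contains $(1-o(1))m$ rows. Moreover, every coloring has $\sum_i1/c_i\le\alpha(H)$. To see this, order the colors at random and keep each vertex whose color comes first on its closed neighborhood, as in the Caro–Wei argument. The kept vertices are independent, and their expected number is $\sum_i1/c_i$. By Proposition 4.3, Algorithm 1 saves only $o(m)$ on these graphs, whereas Algorithm 2 saves more than $0.17m$.

### 4.2 Arbitrary selection rules

We now allow the sequence of rows to depend on $\mathbf A$, $\mathbf b$ and $\mathbf x^0$ in any way. This includes greedy rules and rules with unlimited lookahead.

Both proofs below use a particle description of the residual on a star, similar to the push procedure for PageRank [17]. Label the center $0$ and the leaves $1,\dots,d$. Suppose that

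$$G_{0j}=-\rho w_j,\qquad 0<\rho\le1,\qquad w_j>0,\qquad\sum_{j=1}^dw_j^2=1,$$

and put $w_0=1$. The eigenvalues of $\mathbf G$ are $1\pm\rho$ and, if $d>1$, also $1$. Moreover $\mathbf G\mathbf w=(1-\rho)\mathbf w$. A projection on row $i$ subtracts $r_i$ times column $i$ of $\mathbf G$ from the residual $\mathbf r=\mathbf A\mathbf e$.

Consider a particle that jumps whenever its vertex is selected. It moves from a leaf to the center, and from the center to leaf $j$ with probability $w_j^2$. Suppose that $(w_ir_i^0)_i$ is a probability vector, and start the particle from this law. By induction, after any fixed sequence of rows,

$$w_ir_i=\mathbb E\big[\rho^J\,\mathbf 1\{\text{the particle is at }i\}\big], \tag{10}$$

where $J$ is the number of jumps.

A minimal edge cover of $H$ partitions its vertices into stars, each with at least one leaf. If these stars have $d_1,\dots,d_s$ leaves, put

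$$\nu=\frac14\sum_{j=1}^s\big(1+\sqrt{d_j}\big)^2\ \ge\ \frac m4 .$$

**Theorem 4.7.** *Suppose an arbitrary rule achieves $\mathbb E\|\mathbf e^{\rm out}\|^2\le\varepsilon\|\mathbf e^0\|^2$ on every system with $\mathbf A\in\mathcal A(H,\lambda)$. Then its worst-case expected number of projections is at least*

$$\nu\Big(\frac{1-\lambda}{2\lambda}\log\frac1{m\varepsilon}-1\Big).$$

*Proof.* First consider one star with $\rho=1-\lambda$ and $w_j=d^{-1/2}$. Let $\beta=1+\sqrt d$, and start from $r_i^0=1/\beta$ for all $i$. Then $\sum_iw_ir_i^0=1$ and $\|\mathbf e^0\|^2\le\|\mathbf r^0\|^2/\lambda\le1/\lambda$.

Fix a sequence $i_1,\dots,i_k$. Since $\|\mathbf A^T\mathbf w\|^2=2\lambda$, equation (10) and Jensen's inequality give

$$\|\mathbf e^k\|^2\ge\frac{(\mathbf w^T\mathbf r^k)^2}{2\lambda}\ge\frac{(1-\lambda)^{2\mathbb EJ}}{2\lambda}. \tag{11}$$

The law of $J$ does not depend on $\rho$. To bound its mean, run the residual recursion with $\rho=1$, whose Gramian $\mathbf G_1$ is positive semidefinite. Let $t_l\ge0$ be the residual entry removed at step $l$. Let $y_i$ be the sum of the $t_l$ so far with $i_l=i$, so that the residual is $\mathbf r^0-\mathbf G_1\mathbf y$. Step $l$ increases $2\mathbf y^T\mathbf r^0-\mathbf y^T\mathbf G_1\mathbf y$ by $t_l^2$. Therefore

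$$\frac1k\Big(\sum_lt_l\Big)^2\le\sum_lt_l^2\le\frac2\beta\sum_lt_l,$$

and so $\sum_lt_l\le2k/\beta$. A similar Cauchy–Schwarz step is used for single sweeps in [8].

The particle jumps at step $l$ with probability $w_{i_l}t_l$. Thus $\sum_lt_l=\mathbb EJ_{\rm center}+\sqrt d\,\mathbb EJ_{\rm leaf}$, where jumps are counted by their origin. The two kinds of jump alternate, so each count is at least $(J-1)/2$. Hence

$$\mathbb EJ\le1+4k/\beta^2. \tag{12}$$

Now let $\mathbf G$ be the direct sum of these Gramians over the $s\le m/2$ stars, and let $\mathbf A=\mathbf G^{1/2}$. The initial squared error is at most $m/(2\lambda)$. In any sequence of length $k$, some star $j$ receives at most $k(1+\sqrt{d_j})^2/(4\nu)$ steps. Applying (11) and (12) to that star gives

$$\frac{\|\mathbf e^k\|^2}{\|\mathbf e^0\|^2}\ge\frac1m(1-\lambda)^{2+2k/\nu}. \tag{13}$$

Fix $\eta>0$. Decrease $\rho$ slightly, and put much smaller nonzero entries on the remaining edges of $H$. The square root of the new Gramian lies in $\mathcal A(H,\lambda)$. For a small enough perturbation, (13) holds for every sequence once $\eta$ is subtracted from its right side. This follows by continuity, since that side is then positive for only finitely many sequences.

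Let $\bar k$ be the worst-case expected length of the rule. Jensen's inequality and $\eta\to0$ give $(1-\lambda)^{2+2\bar k/\nu}\le m\varepsilon$. Taking logarithms proves the claim. ∎

If $H$ has a perfect matching, we may take $\nu=m/2$. On bipartite graphs with a perfect matching, Algorithm 1 therefore has the optimal leading constant among all selection rules. On stars, reading the entries gains a further factor of two.

**Proposition 4.8.** *If $H$ is a star, there is a deterministic rule, depending on $\mathbf G$ but not on the residual, that gives $\|\mathbf e^{\rm out}\|^2\le\varepsilon\|\mathbf e^0\|^2$ on $\mathcal A(H,\lambda)$ using at most*

$$3m+\frac{1+4\lambda}{2\lambda}\Big(\frac m4+O(m^{2/3})\Big)\log\frac1\varepsilon$$

*projections. The implied constant is absolute.*

*Proof.* Change signs and relabel so that $\mathbf G$ has the form above, with $d=m-1$ and $w_1\ge\dots\ge w_d$. If $\rho=1$, the center row lies in the span of the leaves, and one pass over the leaves solves the system. Otherwise $\rho\le1-\lambda$.

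Let $\ell=\lfloor d^{1/3}\rfloor$. Split the leaves $\ell,\dots,d$ into $\ell$ batches by residue modulo $\ell$. For $j\ge\ell$, the weight $w_j^2$ is at most the average of $w_{j-\ell+1}^2,\dots,w_j^2$. Within a batch these windows are disjoint. Each batch therefore has at most $d/\ell$ leaves and total weight at most $1/\ell$.

A round selects the center, then the leaves $1,\dots,\ell-1$, and then one batch, with the batches taken cyclically. The rule makes a pass over all leaves, runs $T$ rounds, and makes another pass over all leaves. After each pass the residual is supported at the center. By (10), the error after the second pass is $\mathbb E\rho^{2n}$ times the error after the first, where $n$ counts the particle's departures from the center.

Continue the rounds indefinitely, and let $X_j\in[1,\ell]$ be the number of rounds between departures $j$ and $j+1$. Given the past, its mean is at most $1+\sum_{a=0}^{\ell-1}a/\ell=(\ell+1)/2$. Set

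$$\theta=\frac1\ell\log\Big(1+\frac{4\lambda\ell}{\ell+1}\Big)\ge\frac{4\lambda}{(\ell+1)(1+4\lambda)}.$$

By convexity, the conditional mean of $\exp(\theta X_j)$ is at most

$$1+\frac{\ell+1}{2\ell}\big(\exp(\theta\ell)-1\big)=1+2\lambda\le\rho^{-2}.$$

So $\rho^{2j}\exp(\theta(X_1+\dots+X_j))$ is a supermartingale. The number $n$ is the first $j$ with $X_1+\dots+X_j\ge T$, which is a bounded stopping time. Optional stopping gives $\mathbb E\rho^{2n}\le\exp(-\theta T)$.

Thus $T=\lceil\log(1/\varepsilon)/(2\theta)\rceil$ suffices. The cost is at most $2d+T(\ell+d/\ell)$. The claim follows from $\ell+d/\ell\le m$ and $(\ell+1)(\ell+d/\ell)=m+O(m^{2/3})$. ∎

## 5 Conclusion

On chordal and bipartite graphs, the optimal worst-case cost of a graph-based schedule is set by the largest clique at each vertex. A colored selectable set attains it to leading order. On graphs with perfect neighborhoods, resting obtains a constant fraction of the optimal saving, even when almost every row is selectable. All of these gains are constant factors, as they must be: on no graph without isolated vertices can any rule improve the classical count $m\log(1/\varepsilon)/\lambda$ by more than a factor of eight to leading order.

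These are worst-case statements about the unrelaxed update (1). Individual matrices may allow larger gains, as may relaxation or momentum.

### 5.1 Future directions

We have not determined $\mu(H)$ for all graphs. For the five-cycle we know only that it lies in $[5/2,3]$. When the $\vartheta_i$ are much larger than the $\omega_i$, the two sides of (2) give savings of different orders, and we do not know which is closer to the truth.

Our proof of Theorem 3.3 allows $C_m$ to be exponential in $m$, so it establishes a gain only for very small $\lambda$. A bound uniform in $m$, like that of Theorem 3.2, would extend it to moderately conditioned systems.

## References

[1] S. Kaczmarz. Angenäherte Auflösung von Systemen linearer Gleichungen. *Bull. Int. Acad. Polon. Sci. Lett. A*, 1937.

[2] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15, 2009.

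[3] J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke and A. Virani. Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph. arXiv:1612.07838, 2016.

[4] Y. Yaniv, J. D. Moorman, W. Swartworth, T. Tu, D. Landis and D. Needell. Selectable set randomized Kaczmarz. arXiv:2110.04703, 2021.

[5] Z. Lu and L. Xiao. On the complexity analysis of randomized block-coordinate descent methods. *Math. Program.* 152, 2015.

[6] D. Young. Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.* 76, 1954.

[7] G. O. Roberts and S. K. Sahu. Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *J. Roy. Statist. Soc. B* 59, 1997.

[8] Y. Kwon. Cost comparisons for random and deterministic scans in component-wise Markov chains. arXiv:2610.01121, 2026.

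[9] R. Yu and J. Diakonikolas. Tight convergence bounds for the classical Kaczmarz method. arXiv:2609.32034, 2026.

[10] D. Needell and J. A. Tropp. Paved with good intentions: analysis of a randomized block Kaczmarz method. *Linear Algebra Appl.* 441, 2014.

[11] M. Preissmann. Locally perfect graphs. *J. Combin. Theory Ser. B* 50, 1990.

[12] B. Recht and C. Ré. Toward a noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences. *COLT*, 2012.

[13] C. Landim, J. Quastel, M. Salmhofer and H.-T. Yau. Superdiffusivity of asymmetric exclusion process in dimensions one and two. *Comm. Math. Phys.* 244, 2004.

[14] H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

[15] L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory* 25, 1979.

[16] P. Erdős. Graph theory and probability. *Canad. J. Math.* 11, 1959.

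[17] R. Andersen, F. Chung and K. Lang. Local graph partitioning using PageRank vectors. *FOCS*, 2006.
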